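\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{\LARGE \bf Passivity of Stable Coupled Parabolic PDE Systems\\ with Variable Diffusion is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that no algorithm can decide whether a system of coupled linear parabolic PDEs is passive. The result holds for exponentially stable systems in one spatial variable with rational polynomial coefficients, one distributed input and one distributed output. Our systems consist of copies of a scalar diffusion equation with spatially varying diffusivity, joined by arbitrarily weak cross-diffusion and reaction terms. The number of copies is very large but fixed, and only the input profile depends on the instance. As a consequence, there is a family whose members are passive apart from a set of density zero, while any sound test, including any LMI hierarchy run to all degrees, proves passivity of only finitely many members. The $L_2$ gain of the same systems can be computed to any accuracy. We also show that this form of undecidability requires variable diffusion. For stable single-input, single-output parabolic systems with a constant diffusion matrix and Dirichlet or Robin boundary conditions, we give an algorithm which decides passivity unless the system is passive and the real part of its transfer function vanishes at a finite frequency. This exception never occurs in the undecidable families.
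\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
Heat conduction, mass transport and chemical reaction are described by vector-valued parabolic Partial Differential Equations (PDEs). When such a model is one component of a feedback loop, stability of the loop is often inferred from a bound on its gain or from its passivity. One would therefore like to establish these properties by a computation on the coefficients of the PDE.

In this paper, we determine how far this is possible for systems of the form
\begin{align}
\dot x(s,t)&=A_0(s)x(s,t)+A_1(s)x_s(s,t)\notag\\
&\qquad+A_2(s)x_{ss}(s,t)+B(s)w(t),\notag\\
y(t)&=\int_0^L C(s)x(s,t)\,ds,\qquad x(s,0)=0,\label{eq:PDE}
\end{align}
where $x(s,t)\in\R^n$ and $w(t),y(t)\in\R$. At each end of $[0,L]$ we impose either $x=0$ or $x_s=Hx$, with a matrix $H$ that may depend on the end. We call \eqref{eq:PDE} a \emph{stable parabolic system} if $L$ and the matrices $H$ are rational, $A_0,A_1,A_2,B,C$ are polynomials with rational coefficients, $A_2+A_2^T>0$ on $[0,L]$, and the unforced system is exponentially stable in $L_2$. Shivakumar and Peet \cite{SP} posed two problems for a class of PDEs which contains these systems.
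\begin{enumerate}
\item \textbf{$L_2$ Gain:} Compute the norm of the map $w\mapsto y$ on $L_2[0,\infty)$.
\item \textbf{Passivity:} Decide if $\ip{w}{y}_{L_2}$ is nonnegative for every input $w\in L_2[0,\infty)$.
\end{enumerate}

One approach is to replace the PDE by an ODE. Error bounds for this step are available, most recently the finite-frequency bounds of \cite{TP}. However, the transfer function of \eqref{eq:PDE} tends to zero at high frequency, so a uniform error bound does not determine the sign of its real part.

A second approach is to search for a storage functional using Linear Matrix Inequalities (LMIs) \cite{FO,AVP}. In \cite{SP}, the functional is defined by multiplier and integral operators with polynomial parameters, and each polynomial degree gives an LMI which is sufficient for the property in question. This construction grew into the Partial Integral Equation framework \cite{Peet,GPDE}. The gain bounds reported in \cite{SP} show almost no conservatism, which suggests that these LMIs, or some enlargement of them, might also be necessary.

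For ODEs this is the case, by the positive-real lemma \cite{Boyd}.
\begin{thm}\label{th:ODE}
Let $\dot x=Ax+Bw$, $y=Cx$ be stable and minimal. The system is passive if and only if there is a matrix $P>0$ with $A^TP+PA\le0$ and $PB=C^T$.
\end{thm}
Passive infinite-dimensional systems also have storage functionals \cite{Willems,Staffans}, but the abstract theory gives no finite description of them. We show that no finitely checkable replacement for Theorem~\ref{th:ODE} exists for stable parabolic systems, whatever form the certificate takes.

Specifically, Theorem~\ref{th:main} associates with every recursively enumerable set $S$ of natural numbers a fixed PDE, a fixed output and three input profiles $B_0,B_1,B_2$. The system with $B=B_0+aB_1+a^2B_2$ is passive exactly when $a\notin S$. Corollary~\ref{cor:main} concludes that passivity is undecidable, and that there is a family, almost all of whose members are passive, on which every sound test succeeds only finitely often. The gain, in contrast, is computable to any accuracy (Lemma~\ref{lem:freq}). Theorem~\ref{th:const} then shows that the obstruction disappears when $A_2$ is constant. In that case a stable parabolic system can be classified by an algorithm unless it is passive and the real part of its transfer function has a real zero, a degeneracy which is absent in Theorem~\ref{th:main}.

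Undecidability in control theory has mostly been found in nonlinear, hybrid and switched systems \cite{BT}. For linear PDEs, the existence of power series solutions in many independent variables is undecidable \cite{DL}. Richardson \cite{Rich} and Laczkovich \cite{Lacz} showed that the sign of an elementary function of one variable is undecidable (see also \cite{Poonen}), and our encoding of Diophantine equations is a variant of theirs. For exponential polynomials, the related problem of finding real zeros is a well-known open question \cite{COW}. We are not aware of an earlier undecidability result for passivity of parabolic systems.

The main difficulty is to make a nonnegative oscillating function appear as the real part of the transfer function of a diffusion. At high frequency this real part has an expansion in powers of the frequency, and any nonzero term fixes its sign. All terms must therefore vanish. The echoes from the boundary, which then remain, oscillate about zero. In Section~\ref{sec:seed} we overcome this with a scalar PDE for which a complex singularity creates a positive, exponentially small term that dominates the echoes. In Section~\ref{sec:shape} we modulate this term using a diffusion matrix of the form $I+N$ with $N$ nilpotent, a structure which also appears in Example~3 of \cite{SP}. Section~\ref{sec:dio} chooses the modulation, Section~\ref{sec:main} combines these steps, and Section~\ref{sec:const} treats constant diffusion.

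%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation}
We write $\N=\{0,1,\dots\}$, and $\Q(i)$ for the complex numbers with rational real and imaginary parts. Matrix norms are spectral norms and fractional powers are principal. The letter $K$ denotes constants whose value may change from line to line. For a system \eqref{eq:PDE}, $\mc A$ is the operator $A_0+A_1\partial_s+A_2\partial_s^2$ on the $W^{2,2}$ functions which satisfy the boundary conditions. The transfer function and its \emph{dissipation} are
\begin{align*}
G(\lambda)=\int_0^L C\,(\lambda-\mc A)^{-1}B\,ds,\qquad \Phi(\omega)=\re G(i\omega).
\end{align*}
The function $\Phi$ is even. A set $S\subset\N$ is recursively enumerable (r.e.) if some algorithm halts on input $a$ exactly when $a\in S$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gain and Passivity in the Frequency Domain}
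We first collect some standard facts, keeping track of what is computable.
\begin{lem}\label{lem:freq}
For any stable parabolic system, the following hold.
\begin{enumerate}
\item[A)] The gain is $\sup_\omega|G(i\omega)|$, and the system is passive if and only if $\Phi\ge0$ on $\R$.
\item[B)] One can compute $K$ such that $\norm{(\lambda-\mc A)^{-1}}\le K/|\lambda|$ whenever $\re\lambda\ge0$ and $|\lambda|\ge K$.
\item[C)] $G=\Delta_1/\Delta_0$, where $\Delta_0,\Delta_1$ are computable entire functions bounded by $Ke^{K\sqrt{|\lambda|}}$, and $\Delta_0(\lambda)\ne0$ for $\re\lambda\ge0$.
\end{enumerate}
In particular, the gain and $\inf_\omega\Phi(\omega)$ can be computed to any accuracy.
\end{lem}
\begin{proof}
A) The impulse response decays exponentially, so this follows from Parseval's identity.

B) Integration by parts and the trace inequality give computable $c,K>0$ such that, on the domain of $\mc A$,
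\begin{align*}
-\re\ip{x}{\mc Ax}&\ge c\norm{x_s}^2-K\norm x^2,\\
|\ip{x}{\mc Ax}|&\le K(\norm{x_s}^2+\norm x^2).
\end{align*}
If $(\lambda-\mc A)x=f$ and $\re\lambda\ge0$, the first inequality gives $c\norm{x_s}^2\le\norm f\norm x+K\norm x^2$. The second then gives $|\lambda|\norm x^2\le K(\norm f\norm x+\norm x^2)$, which proves the claim.

C) Write $(\lambda-\mc A)x=B$ as a first-order ODE in $(x,x_s)$. The solutions of its initial value problem are entire in $\lambda$ and computable by Picard iteration. Gronwall's inequality, applied to $(x,x_s/\sqrt{1+|\lambda|})$, bounds them by $Ke^{K\sqrt{|\lambda|}}$. The boundary conditions form a linear system for $(x(0),x_s(0))$ whose determinant $\Delta_0$ vanishes only at eigenvalues of $\mc A$. Cramer's rule gives $\Delta_1$.

Finally, C) allows us to approximate $G(i\omega)$ uniformly on bounded intervals, and B) bounds it outside them.
\end{proof}

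%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Scalar PDE with Exponentially Small Dissipation}\label{sec:seed}
In the previous section, passivity was reduced to the sign of $\Phi$. We now construct a scalar system for which $\Phi$ is eventually positive but decays faster than every power. Until the end of Section~\ref{sec:main}, we fix $p(s)=1-s^4$, $L=99/100$, and
\begin{align}\label{eq:L}
\mc Lx=-\tfrac12\big(p\,(px)_s\big)_s,\qquad x(0)=0,\quad (px)_s(L)=0.
\end{align}
Define the coordinate
\begin{align*}
\sigma(s)=\int_0^s\frac{d\eta}{p(\eta)}=\tfrac12(\arctan s+\operatorname{artanh}s),
\end{align*}
and let $\ell=\sigma(L)=1.71\ldots$, so that $\pi/2<\ell<2$. In terms of $v=px$, the operator $\mc L$ becomes $-\frac12\partial_\sigma^2$ on $[0,\ell]$ with $v(0)=v_\sigma(\ell)=0$. Hence $\mc L$ is self-adjoint for the inner product $\ip{x}{z}_p=\int_0^Lp\,x^Tz\,ds$. It has an orthonormal basis of eigenfunctions $e_j$, with eigenvalues $\mu_j\ge\pi^2/(8\ell^2)>1/4$.

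The system $\dot x=-\mc Lx+s^3w$, $y=\int_0^Lx\,ds$ has transfer function
\begin{align*}
g(\lambda)=\sum_j\frac{g_j}{\lambda+\mu_j},\qquad g_j=\ip{s^3}{e_j}_p\ip{e_j}{1/p}_p,
\end{align*}
where $\sum|g_j|<\infty$ and $\sum g_j=L^4/4$. Its dissipation extends to the even meromorphic function
\begin{align*}
\rho(\nu)=\frac{g(i\nu)+g(-i\nu)}{2}=\sum_j\frac{g_j\mu_j}{\nu^2+\mu_j^2}.
\end{align*}
Termwise integration gives $\int_\R\rho=\pi L^4/4\neq0$.

\begin{lem}\label{lem:seed}
There exist $c_0,\vartheta>0$ such that, as $\nu\to\infty$ in the sector $|\arg\nu|\le\vartheta$,
\begin{align}\label{eq:rho}
\rho(\nu)=c_0\,\nu^{-1/3}e^{-\frac\pi2\sqrt\nu}\big(1+O(|\nu|^{-2/3})\big).
\end{align}
\end{lem}
\begin{proof}
We have $(\lambda+\mc L)^{-1}(1/p)=v/p$, where $\lambda v-\frac12v_{\sigma\sigma}=1$ and $v(0)=v_\sigma(\ell)=0$. Solving for $v$ and using the symmetry of $\mc L$, we get, with $k^2=2\lambda$,
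\begin{align}\label{eq:g}
g(\lambda)=\frac1\lambda\int_0^Ls^3\Big(1-\frac{\cosh k(\ell-\sigma(s))}{\cosh k\ell}\Big)ds.
\end{align}
Let $\kappa=\sqrt{2\nu}$ and $z_\pm=e^{\pm i\pi/4}$, so that $\lambda=\pm i\nu$ corresponds to $k=z_\pm\kappa$. Let
\begin{align*}
\sigma_0=\int_0^\infty\frac{d\eta}{1+\eta^4}=\frac{\pi}{2\sqrt2}.
\end{align*}
Since $\ell>\pi/2$, we can choose $\vartheta$ so small that $\ell\re(z_\pm\kappa)\ge\sigma_0|\kappa|$ on the sector. Replacing the quotient in \eqref{eq:g} by $e^{-k\sigma(s)}$, and then $L$ by $1$, changes the integral of that term by $O(e^{-\ell\re k})$. Thus
\begin{align*}
2i\nu\rho(\nu)&=\mc I+O(e^{-\sigma_0|\kappa|}),\\
\mc I&=\int_0^1s^3\big(e^{-z_-\kappa\sigma(s)}-e^{-z_+\kappa\sigma(s)}\big)ds.
\end{align*}

For $|\arg z|\le\pi/4$ and $z\ne z_\pm$, define
\begin{align*}
\chi(z)=\sigma_0-\int_0^z\frac{d\eta}{1+\eta^4}=\int_z^\infty\frac{d\eta}{1+\eta^4}.
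\end{align*}
For $z=z_\pm s$ with $0\le s<1$, we have $\chi(z)=\sigma_0-z_\pm\sigma(s)$ and $z^3dz=-s^3ds$. Therefore
\begin{align*}
\mc I=e^{-\sigma_0\kappa}\int_{z_-}^{z_+}z^3e^{\kappa\chi(z)}dz,
\end{align*}
along the two segments through the origin. Near $z_\pm$ we have $\chi(z)=\frac14z_\pm\log|z-z_\pm|+O(1)$, so the integrand tends to zero there. By Cauchy's theorem we may use instead the path which runs radially outward from $z_-$ to $|z|=|\kappa|^{1/3}$, follows this circle, and returns radially to $z_+$.

On the radial parts, where $s>1$,
\begin{align*}
\chi(z_\pm s)=-z_\pm\int_s^\infty\frac{d\eta}{\eta^4-1},
\end{align*}
and for large $z$ we have $3\chi(z)=z^{-3}(1+O(z^{-4}))$. So the image of the path under $\chi$, with its orientation reversed, is a Hankel contour. It comes in along $\arg\chi=-3\pi/4$, turns around the origin at a distance of order $1/|\kappa|$, and leaves along $\arg\chi=3\pi/4$. Moreover, $dz=-(1+z^4)d\chi$, and uniformly on the path
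\begin{align*}
z^3(1+z^4)=(3\chi)^{-7/3}+O(|\chi|^{-1}).
\end{align*}
For large $z$ this follows from the expansion of $\chi$. For bounded $z$ it holds because $\chi$ stays away from zero and $(1+z^4)\chi$ is bounded.

The error term contributes $O(1)$ to the integral, since the turn has length $O(1/|\kappa|)$ and $\re(\kappa\chi)\le-|\kappa\chi|/K$ on the two rays. Hankel's integral for $1/\Gamma$ \cite{Olver} now gives
\begin{align*}
\mc I=e^{-\sigma_0\kappa}\Big(\frac{2\pi i\,\kappa^{4/3}}{3^{7/3}\,\Gamma(7/3)}+O(1)\Big).
\end{align*}
Since $\sigma_0\kappa=\frac\pi2\sqrt\nu$, we obtain \eqref{eq:rho} with $c_0=2^{2/3}\pi/(3^{7/3}\Gamma(7/3))$.
\end{proof}

The factor $\pi$ in the exponent is important. It will produce oscillations of the form $\sin(\pi u^j)$ from rational data.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Shaping the Dissipation by Weak Coupling}\label{sec:shape}
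We now couple $n$ copies of the scalar equation. Fix $\delta\in(0,1/8]$ and consider
\begin{align}
\dot x&=-(I+N)\mc Lx+Rx+s^3b\,w,\notag\\
y&=\int_0^Lc^Tx\,ds,\qquad\norm N\le\delta,\quad\norm R\le\delta,\label{eq:fam}
\end{align}
with the boundary conditions \eqref{eq:L}, where $N,R\in\Q^{n\times n}$ and $b,c\in\Q^n$. This has the form \eqref{eq:PDE} with $A_2=\frac12p^2(I+N)$. For $\mu\ge1/4$ we have $(1-\delta)\mu-\delta\ge3/32$. Expanding in the $e_j$ therefore shows that
\begin{align}\label{eq:energy}
\ip{x}{\mc Ax}_p\le-\tfrac3{32}\ip xx_p.
\end{align}
So \eqref{eq:fam} is a stable parabolic system. The same expansion gives
\begin{align}\label{eq:modal}
G(\lambda)=\sum_jg_j\,c^T\big(\lambda I+\mu_j(I+N)-R\big)^{-1}b,
\end{align}
where the inverses exist and are uniformly bounded for $\re\lambda\ge0$.

\begin{defn}
$\mc V$ is the set of dissipations $\Phi$ of all systems \eqref{eq:fam}, of any dimension $n$.
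\end{defn}
By taking block diagonal $N$ and $R$, we see that $\mc V$ is a vector space over $\Q$. We may also use data in $\Q(i)$. If $G_c$ is given by \eqref{eq:modal} for such data, split $x$ into real and imaginary parts and take $\re y$ as the output. This gives a real system with the same norms of $N$ and $R$, and with transfer function $\frac12(G_c(\lambda)+\overline{G_c(\bar\lambda)})$. Hence
\begin{align}\label{eq:real}
\tfrac12\re\big(G_c(i\omega)+G_c(-i\omega)\big)\in\mc V.
\end{align}

The first lemma of this section evaluates $\rho$ along the branches of an algebraic function of $\omega$.
\begin{lem}\label{lem:roots}
Let $P(\tau)=\tau^M+\sum_{l<M}P_l\tau^l$ and $f(\tau)$ be polynomials over $\Q(i)$ with $\sum_{l<M}|P_l|\le\delta$ and $\deg f<M$. Then there is $\Phi\in\mc V$ such that
\begin{align}\label{eq:roots}
\Phi(\omega)=\re\sum_{P(\tau)=\pm\omega}\frac{f(\tau)}{P'(\tau)}\,\rho(\tau^M)
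\end{align}
for every $\omega>0$ at which $P-\omega$ and $P+\omega$ have simple roots. The sum is over all $2M$ roots.
\end{lem}
\begin{proof}
Identify polynomials of degree less than $M$ with their coefficient vectors. Let $E$ be multiplication by $\tau$ modulo $\tau^M$, and define
\begin{align*}
N=\sum_{l<M}P_l(E^T)^{M-l},\qquad R_0=\sum_{l<M}P_lE^l.
\end{align*}
Both have norm at most $\delta$, and $\nu(I+N)+R_0$ is multiplication by $P$ modulo $\tau^M-\nu$. Let $b$ be the vector of $f$, and let $c^T$ extract the coefficient of $\tau^{M-1}$.

Suppose that $Z=\nu(I+N)+R_0-\omega I$ is invertible and that $P-\omega$ has simple roots. Then $P-\omega$ and $\tau^M-\nu$ are coprime. The polynomial $\phi=Z^{-1}b$ satisfies
\begin{align*}
(P-\omega)\phi-f=(\tau^M-\nu)\psi
\end{align*}
for some $\psi$ of degree less than $M$. Comparing coefficients of $\tau^{2M-1}$ gives $c^T\phi=c^T\psi$. At a root of $P-\omega$ we have $\psi=f/(\nu-\tau^M)$. By Lagrange interpolation,
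\begin{align}\label{eq:lagr}
c^TZ^{-1}b=\sum_{P(\tau)=\omega}\frac{f(\tau)}{P'(\tau)(\nu-\tau^M)}.
\end{align}

For $\varsigma=\pm1$, let $G_\varsigma$ be given by \eqref{eq:modal} with $R=i\varsigma R_0$. Setting $\nu=i\varsigma\mu_j$, we have
\begin{align*}
&i\omega I+\mu_j(I+N)-R\\
&\qquad=-i\varsigma\big(\nu(I+N)+R_0-\varsigma\omega I\big),
\end{align*}
and $i\varsigma/(\nu-\tau^M)=1/(\mu_j+i\varsigma\tau^M)$. So \eqref{eq:lagr}, with $\varsigma\omega$ in place of $\omega$, gives
\begin{align*}
G_\varsigma(i\omega)=\sum_{P(\tau)=\varsigma\omega}\frac{f(\tau)}{P'(\tau)}\,g(i\varsigma\tau^M).
\end{align*}
The same formula holds at $-\omega$. Applying \eqref{eq:real} to $G_c=G_{+1}+G_{-1}$ yields \eqref{eq:roots}.
\end{proof}

\noindent\textbf{Notation:} $\mc F$ is the ring of functions of $u>0$ generated by $\Q$, $u$, and $\cos(\pi u^j)$, $\sin(\pi u^j)$ for $j\ge1$.

Next, we show that any function in $\mc F$ occurs in the high-frequency behavior of a dissipation, up to a positive weight.
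\begin{lem}\label{lem:high}
Given $F_0,F_1,F_2\in\mc F$, there exist $\Phi_0,\Phi_1,\Phi_2\in\mc V$, an integer $m\ge1$, a number $\epsilon>0$ and a function $W$ such that $W(u)\ge e^{-\frac\pi2u^m}$ for large $u$ and
\begin{align*}
\Phi_l(u^{2m})=W(u)\big(F_l(\epsilon u)+o(1)\big)\quad\text{as }u\to\infty.
\end{align*}
\end{lem}
\begin{proof}
Each $F_l$ is a finite sum of terms $\re(f(u)e^{i\pi q(u)})$, where $f\in\Q(i)[u]$, $q\in\mathbb Z[u]$ and $q(0)=0$. Let $D$ be an odd integer which exceeds the degrees of all the $f$ and $q$ that occur. Let $m\ge4D$ be a power of $2$. For each term, define
\begin{align*}
h(\tau)=(\epsilon\tau)^D+2iq(\epsilon\tau),\qquad P(\tau)=(\tau^m+h(\tau))^2.
\end{align*}
Choose one rational $\epsilon>0$ so small that all these $P$ satisfy the hypothesis of Lemma~\ref{lem:roots} with $M=2m$. Define
\begin{align*}
W(u)=\frac{c_0}{2m}\,u^{1-8m/3}\exp\Big(\frac\pi2\big((\epsilon u)^D-u^m\big)\Big),
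\end{align*}
which has the stated lower bound. Since $\mc V$ is closed under addition, it suffices to treat one term. We apply Lemma~\ref{lem:roots} to $P$ and $f(\epsilon\tau)$ at $\omega=u^{2m}$.

The equations $P(\tau)=\pm\omega$ state that $\tau^m+h(\tau)$ is $u^m$ times a fourth root of unity. In the variable $\tau/u$, these are $O(u^{D-m})$ perturbations of equations with simple roots. So for large $u$ the roots are simple, and are indexed by the solutions of $\zeta^{4m}=1$ in such a way that
\begin{align*}
\tau_\zeta=\zeta u\big(1+O(u^{D-m})\big),\qquad\tau_\zeta^m+h(\tau_\zeta)=\zeta^mu^m.
\end{align*}
It follows that
\begin{align*}
h(\tau_\zeta)&=h(\zeta u)+O(u^{2D-m}),\\
f(\epsilon\tau_\zeta)&=f(\epsilon\zeta u)+O(u^{2D-m}),\\
P'(\tau_\zeta)&=2m(\zeta u)^{2m-1}\big(1+O(u^{D-m})\big).
\end{align*}
Also $\tau_\zeta^{2m}=\pm(u^m-\zeta^{-m}h(\tau_\zeta))^2$. Since $\rho$ is even, Lemma~\ref{lem:seed} applies to every root and gives
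\begin{align*}
\rho(\tau_\zeta^{2m})&=c_0u^{-2m/3}\exp\Big(\frac\pi2\big(\zeta^{-m}h(\zeta u)-u^m\big)\Big)\\
&\qquad\times\big(1+O(u^{2D-m})\big).
\end{align*}
The term $\zeta=1$ of the sum in \eqref{eq:roots} is therefore
\begin{align*}
W(u)\big(f(\epsilon u)e^{i\pi q(\epsilon u)}+O(u^{3D-m})\big).
\end{align*}
Now let $\zeta\ne1$. Since $D-m$ is odd and $4m$ is a power of $2$, we have $\zeta^{D-m}\ne1$. Moreover,
\begin{align*}
\re\big(\zeta^{-m}h(\zeta u)\big)=\re(\zeta^{D-m})(\epsilon u)^D+O(u^{D-1}).
\end{align*}
So the corresponding term is $W(u)\,O(e^{-u^D/K})$, which completes the proof.
\end{proof}

Lemma~\ref{lem:high} says nothing about bounded frequencies. The next lemma allows us to correct these without affecting the tail.
\begin{lem}\label{lem:low}
Let $\varphi:\R\to\R$ be even, continuous and compactly supported, and let $\eta>0$. Then there is $\Psi\in\mc V$ with
\begin{align*}
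|\Psi(\omega)-\varphi(\omega)|\le\eta\,e^{-\frac\pi2\sqrt{|\omega|}}\quad\text{for all }\omega\in\R.
\end{align*}
\end{lem}
\begin{proof}
Let $X$ be the space of continuous $\phi$ for which $e^{\frac\pi2\sqrt{|\omega|}}\phi(\omega)\to0$ as $|\omega|\to\infty$, with the corresponding weighted supremum norm. For $\alpha>1$ and $\beta\in\R$, the function
\begin{align*}
\rho_{\alpha,\beta}(\omega)=\alpha\rho(\alpha(\omega-\beta))
\end{align*}
lies in $X$ by Lemma~\ref{lem:seed}. Let $\mc U$ be the set of rational pairs with $1<\alpha<1+\delta$ and $|\beta|<\delta$. For $(\alpha,\beta)\in\mc U$, the scalar data $N=1/\alpha-1$, $R=i\beta$, $b=c=1$ give $\re G_c(i\omega)=\rho_{\alpha,\beta}(\omega)$. By \eqref{eq:real}, the even part of $\rho_{\alpha,\beta}$ is in $\mc V$. So it suffices to show that these $\rho_{\alpha,\beta}$ span a dense subspace of $X$.

A bounded functional on $X$ is given by a Radon measure $\mathsf m$ with $\int e^{-\frac\pi2\sqrt{|\omega|}}d|\mathsf m|<\infty$. Suppose that $\Xi(\alpha,\beta)=\int\rho_{\alpha,\beta}\,d\mathsf m$ vanishes on $\mc U$. Every point of $(1,\infty)\times\R$ has a complex neighborhood on which $\rho_{\alpha,\beta}(\omega)$ is analytic in $(\alpha,\beta)$ and, by Lemma~\ref{lem:seed}, bounded by $Ke^{-\frac\pi2\sqrt{|\omega|}}$. Hence $\Xi$ is real analytic on $(1,\infty)\times\R$, and so vanishes identically.

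For a continuous, compactly supported $\psi$, Fubini's theorem gives $\int\psi_\alpha\,d\mathsf m=0$, where
\begin{align*}
\psi_\alpha(\omega)=\int\psi(\beta)\rho_{\alpha,\beta}(\omega)d\beta=\int\psi(\omega-\nu/\alpha)\rho(\nu)d\nu.
\end{align*}
As $\alpha\to\infty$, $\psi_\alpha\to\psi\int\rho$ pointwise. For $\alpha\ge2$ and large $|\omega|$, only $|\nu|\ge\frac32|\omega|$ contributes to the last integral. Thus $|\psi_\alpha(\omega)|\le Ke^{-\frac\pi2\sqrt{|\omega|}}$ uniformly in $\alpha\ge2$. Since $\int\rho\ne0$, dominated convergence gives $\int\psi\,d\mathsf m=0$. Hence $\mathsf m=0$, and density follows from the Hahn--Banach theorem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Encoding of Diophantine Equations}\label{sec:dio}
It remains to choose the functions in Lemma~\ref{lem:high}. We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}: for every r.e.\ set $S\subset\N$ there is an integer polynomial $Q(y_1,\dots,y_r)$ such that $a\in S$ if and only if $Q=0$ has a solution in $\mathbb Z^r$ with $y_1=a$. The idea of turning $Q$ into a function of one real variable is due to Richardson \cite{Rich}. His construction and that of \cite{Lacz} use nested sines, which are not in $\mc F$, so we prove the version that we need.

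\begin{lem}\label{lem:dio}
Let $S\subset\N$ be r.e. There exist $F_0,F_1,F_2\in\mc F$ and $u_*\ge1$ such that, for $a\in\N$ and $F^{(a)}=F_0+aF_1+a^2F_2$,
\begin{enumerate}
\item[A)] if $a\notin S$, then $F^{(a)}(u)\ge1+a^2$ for all $u\ge u_*$;
\item[B)] if $a\in S$, then $\liminf_{u\to\infty}F^{(a)}(u)=-\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $d\ge\max(2,\deg Q)$, and let $Q_h(y_0,\dots,y_r)=y_0^dQ(y_1/y_0,\dots,y_r/y_0)$. For $0\le j\le r+1$, set $u_j=u^{2^j}$ and $Y_j=2u_j\sin(\pi u_j)$. Define
\begin{align*}
\mc E_a(u)&=(Y_0-3)^2+(Y_1-aY_0)^2\\
&\qquad+Q_h(Y_0,\dots,Y_r)^2+\frac1u\sum_{j=0}^{r+1}Y_j^{2d},\\
F^{(a)}(u)&=u\,(\mc E_a(u)-1)+a^2.
\end{align*}
Then $F^{(a)}$ is quadratic in $a$ with coefficients in $\mc F$. If $u_j=n_j+\varepsilon_j$ with $n_j\in\mathbb Z$, then $u_{j+1}=u_j^2$ gives
\begin{align}\label{eq:digits}
n_{j+1}-n_j^2&=2u_j\varepsilon_j-\varepsilon_j^2-\varepsilon_{j+1},\\
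Y_j&=(-1)^{n_j}2u_j\sin(\pi\varepsilon_j).\notag
\end{align}

A) Suppose that $\mc E_a(u)\le2$ with $u\ge1$. The constants below do not depend on $a$. With $T=(2u)^{1/(2d)}$, we have $|Y_j|\le T$ for all $j$. Since $Y_0\ge3-\sqrt2>1$, we also have $a\le T+\sqrt2$. Let $n_j$ be an integer nearest to $u_j$. Then $|\sin\pi\varepsilon_j|\ge2|\varepsilon_j|$, so $|\varepsilon_j|\le T/(4u_j)$. By \eqref{eq:digits}, the integers $y_j=(-1)^{n_j}(n_{j+1}-n_j^2)$ satisfy
\begin{align*}
Y_j=\pi y_j+O(T/u),\qquad0\le j\le r.
\end{align*}
Since $T^2/u\le T^d/u=\sqrt{2/u}$, each of the numbers
\begin{align*}
|\pi y_0-3|,\qquad\pi|y_1-ay_0|,\qquad\pi^d|Q_h(y_0,\dots,y_r)|
\end{align*}
is at most $\sqrt2+O(u^{-1/2})$. For $u$ beyond some $u_*$, this forces $y_0=1$, $y_1=a$ and $Q(y_1,\dots,y_r)=0$, so that $a\in S$. Hence $a\notin S$ and $u\ge u_*$ imply $\mc E_a(u)>2$, and then $F^{(a)}(u)\ge1+a^2$.

B) Let $Q(y_1,\dots,y_r)=0$ with $y_1=a$, and let $y_0=1$. For a large integer $n_0$, define $n_{j+1}=n_j^2+(-1)^{n_j}y_j$ for $0\le j\le r$. Choose $u>0$ with $u_{r+1}=n_{r+1}$. Then $\varepsilon_{r+1}=0$ and
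\begin{align*}
(u_j+n_j)\varepsilon_j=(-1)^{n_j}y_j+\varepsilon_{j+1}.
\end{align*}
Let $n_0\to\infty$. By downward induction, $\varepsilon_j\to0$ and $2u_j\varepsilon_j-(-1)^{n_j}y_j\to0$. So $Y_j\to\pi y_j$ for $j\le r$, while $Y_{r+1}=0$. Therefore $\mc E_a(u)\to(\pi-3)^2<1$ and $F^{(a)}(u)\to-\infty$ along this sequence.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Undecidability of Passivity}\label{sec:main}
We now combine Sections~\ref{sec:shape} and~\ref{sec:dio} to obtain the main result.
\begin{thm}\label{th:main}
Let $S\subset\N$ be r.e.\ and let $\delta\in(0,1/8]$. There exist $n$, matrices $N,R\in\Q^{n\times n}$ of norm at most $\delta$, and vectors $c,b_0,b_1,b_2\in\Q^n$ with the following property. For each $a\in\N$, the dissipation $\Phi^{(a)}$ of the stable parabolic system \eqref{eq:fam} with $b=b_0+ab_1+a^2b_2$ satisfies
\begin{enumerate}
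\item[A)] $\Phi^{(a)}(\omega)>0$ for all $\omega\in\R$, if $a\notin S$;
\item[B)] $\Phi^{(a)}(\omega)<0$ for some $\omega\in\R$, if $a\in S$.
\end{enumerate}
In particular, the system is passive if and only if $a\notin S$.
\end{thm}
\begin{proof}
Take $F_0,F_1,F_2$ and $u_*$ from Lemma~\ref{lem:dio}, and then $\Phi_0,\Phi_1,\Phi_2,m,\epsilon,W$ from Lemma~\ref{lem:high}. Choose $\bar u\ge u_*/\epsilon$ such that, for $u\ge\bar u$ and $l=0,1,2$,
\begin{align*}
W(u)\ge e^{-\frac\pi2u^m},\quad|\Phi_l(u^{2m})-W(u)F_l(\epsilon u)|\le\tfrac16W(u).
\end{align*}
Let $\Omega=\bar u^{2m}$. Choose an even, continuous, compactly supported $\varphi\ge0$ with $\varphi\ge1+\sum_l|\Phi_l|$ on $[-\Omega,\Omega]$. Let $\Psi$ be given by Lemma~\ref{lem:low} with $\eta=1/4$.

The functions $\Phi_0+\Psi$, $\Phi_1$ and $\Phi_2+\Psi$ are the dissipations of three systems \eqref{eq:fam}. Form their direct sum, with the outputs added. Let $b_0,b_1,b_2$ be the three input vectors, padded with zeros. Then
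\begin{align*}
\Phi^{(a)}=\Phi_0+a\Phi_1+a^2\Phi_2+(1+a^2)\Psi.
\end{align*}
For $|\omega|\le\Omega$ we have $\Psi\ge\frac34+\sum_l|\Phi_l|$, and hence $\Phi^{(a)}>0$. For $\omega=u^{2m}\ge\Omega$, the inequality $1+a+a^2\le\frac32(1+a^2)$ gives
\begin{align}
&\big|\Phi^{(a)}(\omega)-(1+a^2)\varphi(\omega)-W(u)F^{(a)}(\epsilon u)\big|\notag\\
&\qquad\le\tfrac12(1+a^2)W(u).\label{eq:final}
\end{align}

A) If $a\notin S$, then \eqref{eq:final} and Lemma~\ref{lem:dio} give $\Phi^{(a)}(\omega)\ge\frac12(1+a^2)W(u)>0$. Since $\Phi^{(a)}$ is even, it is positive on $\R$.

B) If $a\in S$, there is $u\ge\bar u$ with $\varphi(u^{2m})=0$ and $F^{(a)}(\epsilon u)<-(1+a^2)$. Then \eqref{eq:final} gives $\Phi^{(a)}(u^{2m})<0$.
\end{proof}

Note that $N,R,c,b_0,b_1,b_2$ are a fixed finite list of rational numbers. The system is therefore a computable function of $a$, even though Lemma~\ref{lem:low} is not constructive.

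By a \emph{sound test} we mean an algorithm which reads the data of a system, may run forever, and accepts only passive systems. Any valid sequence of sufficient LMI conditions, generated from the data as in \cite{SP}, defines a sound test. Indeed, feasibility of an LMI with rational data is decidable by Tarski's theorem, so the degrees can be tried in turn. A search through all proofs of a sound, effectively axiomatized theory is another example. The passage from undecidability to incompleteness of certificates is standard; see \cite{DS} for a recent instance in polynomial optimization.

\begin{cor}\label{cor:main}
There is a family of systems as in Theorem~\ref{th:main} for which the following hold.
\begin{enumerate}
\item[A)] For every $k\ge1$, all but at most $1+\log_2k$ of the members with $a\le k$ are passive.
\item[B)] Every sound test accepts only finitely many members. In particular, passivity of stable parabolic systems is undecidable, even if $\Phi$ is known to be either everywhere positive or somewhere negative.
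\item[C)] There is no computable function $\Omega:\N\to\N$ such that $\Phi^{(a)}$ takes a negative value in $[0,\Omega(a)]$ for every non-passive member.
\end{enumerate}
\end{cor}
\begin{proof}
We use a sparse version of Post's simple set \cite{Post,JS}. List the r.e.\ sets as $S_0,S_1,\dots$. For each $e$, enumerate $S_e$ until an element of size at least $2^e$ appears, if one ever does, and put that element in $S$. Then $S$ is r.e., meets every infinite r.e.\ set, and has at most $1+\log_2k$ elements not exceeding $k$. Apply Theorem~\ref{th:main} to $S$. This gives A).

B) The set of $a$ accepted by a sound test is r.e.\ and disjoint from $S$. So it is finite.

C) If such a function existed, the minimum of $\Phi^{(a)}$ on $[0,\Omega(a)]$ would be negative for $a\in S$ and positive otherwise. By Lemma~\ref{lem:freq} we could compute its sign, contradicting B).
\end{proof}

The same obstruction affects exact gain bounds once feedthrough and integral terms are allowed, as they are in \cite{GPDE}. Close the loop by $w=\epsilon_a(v-y)$, where $v$ is a new input and $\epsilon_a=\epsilon_0/(1+a^2)$, and take $v-2y$ as the output. For one small rational $\epsilon_0>0$, all these closed loops are exponentially stable by \eqref{eq:energy}. The transfer function is $(1-\epsilon_aG)/(1+\epsilon_aG)$, so the gain is at most $1$ if and only if $a\notin S$.

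%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Systems with a Constant Diffusion Matrix}\label{sec:const}
Theorem~\ref{th:main} relies on passive systems whose dissipation decays faster than every power of $\omega$. In this section, we show that no such system exists when $A_2$ is constant, apart from $G=0$. The other coefficients remain arbitrary polynomials. We need the following expansion, which is proved in the Appendix.

\begin{lem}\label{lem:exp}
Consider a stable parabolic system with constant $A_2$. There are real algebraic numbers $\gamma_j$ and constants $K_J$, all computable from the data, such that for each $J\ge2$
\begin{align*}
\Big|G(k^2)-\sum_{j=2}^J\gamma_jk^{-j}\Big|\le K_J|k|^{-J-1}
\end{align*}
whenever $|\arg k|\le\pi/4$ and $|k|\ge K_J$. Moreover, there are $\theta<1$ and $K$ such that $|\gamma_j|\le(Kj^\theta)^j$ for all $j$.
\end{lem}

The next proof reads the $\gamma_j$ as moments of $\Phi$, as in the Hamburger--Nevanlinna theorem \cite{Akh}. The principle that one-sided boundary data exclude vanishing to infinite order also underlies the local Hopf lemma of Baouendi and Rothschild \cite{BR}.

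\begin{thm}\label{th:const}
For stable parabolic systems with constant $A_2$, the following hold.
\begin{enumerate}
\item[A)] If the system is passive and $G\not\equiv0$, then $\omega^{j/2}\Phi(\omega)$ tends to a positive limit as $\omega\to\infty$, for some integer $j$.
\item[B)] There is an algorithm which answers ``passive'' or ``not passive'', is never wrong, and halts on every system for which $\Phi$ is everywhere positive or somewhere negative.
\end{enumerate}
\end{thm}
\begin{proof}
Taking $k=e^{i\pi/4}\sqrt\omega$ in Lemma~\ref{lem:exp} gives the expansion
\begin{align}\label{eq:Phiexp}
\Phi(\omega)\sim\sum_{j\ge2}\gamma_j\cos(j\pi/4)\,\omega^{-j/2}.
\end{align}

A) If some coefficient in \eqref{eq:Phiexp} is nonzero, then the first such coefficient is positive by passivity, and we are done. Suppose instead that all of them vanish, so that $\Phi$ decays faster than every power. Since $G$ is bounded and analytic on the closed right half-plane, Poisson's formula gives
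\begin{align}\label{eq:poisson}
G(\lambda)=\frac1\pi\int_\R\frac{\lambda\,\Phi(\omega)}{\lambda^2+\omega^2}\,d\omega,\qquad\lambda>0.
\end{align}
Expanding as $\lambda\to\infty$ and comparing with Lemma~\ref{lem:exp}, we find
\begin{align*}
\int_\R\omega^{2l}\Phi(\omega)\,d\omega=(-1)^l\pi\gamma_{4l+2},\qquad l\in\N.
\end{align*}
Multiply by $\beta^{4l}/(4l)!$ and sum over $l$. Since $\theta<1$, the sum converges for every $\beta>0$. Since $\Phi\ge0$ and $\sum_lz^{4l}/(4l)!=\frac12(\cosh z+\cos z)$, monotone convergence gives
\begin{align}\label{eq:super}
\int_\R e^{\beta\sqrt{|\omega|}}\,\Phi(\omega)\,d\omega<\infty\quad\text{for all }\beta>0.
\end{align}
With $\Delta_0,\Delta_1$ as in Lemma~\ref{lem:freq}, define the entire function
\begin{align*}
h(\omega)=\Delta_1(i\omega)\Delta_0(-i\omega)+\Delta_1(-i\omega)\Delta_0(i\omega).
\end{align*}
It is bounded by $Ke^{K\sqrt{|\omega|}}$, so it has exponential type zero. On $\R$ it equals $2\Phi(\omega)\Delta_0(i\omega)\Delta_0(-i\omega)$. Since $\Phi$ is bounded, \eqref{eq:super} shows that $h\in L_2(\R)$. By the Paley--Wiener theorem, the Fourier transform of $h$ is supported at the origin, so $h=0$. Thus $\Phi=0$, and $G\equiv0$ by \eqref{eq:poisson}. This is a contradiction.

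B) Run two searches in parallel. The first looks for a rational $\omega$ with $\Phi(\omega)<0$, and answers ``not passive'' if it finds one. The second computes the algebraic numbers $\gamma_j\cos(j\pi/4)$ exactly until one is nonzero. If that number is positive, it uses $K_j$ to compute $\Omega$ such that $\Phi>0$ on $[\Omega,\infty)$. It then approximates the minimum of $\Phi$ on $[0,\Omega]$ with increasing accuracy, and answers ``passive'' once this minimum is found to be positive. Both answers are correct. The first search halts if $\Phi$ is somewhere negative. By A), the second halts if $\Phi$ is everywhere positive.
\end{proof}

Theorem~\ref{th:const} B) and Corollary~\ref{cor:main} B) concern the same decision problem under the same non-degeneracy assumption. They differ only in whether $A_2$ may depend on $s$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}
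In this paper, we showed that passivity of stable parabolic systems with variable diffusion is undecidable. Hence no choice of storage functionals or positivity certificates yields a computable test which is both sound and complete for this class. With a constant diffusion matrix, passivity is decidable apart from passive systems whose dissipation has a real zero.

The negative result concerns exact passivity. The dissipation in our families is exponentially small at high frequency, and both the gain and the shortage of passivity can be approximated to any accuracy. The construction also uses cross-diffusion and a very large number of equations, which we have not tried to reduce. We do not know whether passivity is decidable for a single scalar equation, or for diagonal $A_2(s)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
We prove Lemma~\ref{lem:exp} by the boundary layer method \cite{VL}. Let $d\ge1$ bound the degrees of $A_0,A_1,B,C$, and let $\theta=d/(d+1)$. Write $A_{0,l},A_{1,l},C_l$ for the coefficients of $s^l$. In this appendix, $\mc A$ also denotes the differential expression without boundary conditions.

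\emph{Formal solution.} We approximate the solution of $(k^2-\mc A)x=B$ by
\begin{align*}
x_J(s)=\sum_{j=2}^Jk^{-j}\big(f_j(s)+U_j(ks)+V_j(k(L-s))\big).
\end{align*}
The $f_j$ are the polynomials $f_2=B$, $f_3=0$, $f_{j+2}=\mc Af_j$. Set $f_j=U_j=0$ for $j<2$. For $j\ge2$, let $U_j(\xi)$ be the decaying solution on $\xi\ge0$ of
\begin{align}\label{eq:layer}
U_j-A_2U_j''=\sum_{l=0}^d\xi^l\big(A_{1,l}U_{j-1-l}'+A_{0,l}U_{j-2-l}\big).
\end{align}
If the boundary condition at $s=0$ is $x=0$, we require $U_j(0)=-f_j(0)$. If it is $x_s=Hx$, we require
\begin{align*}
U_j'(0)=H\big(U_{j-1}(0)+f_{j-1}(0)\big)-f_{j-1}'(0).
\end{align*}
The $V_j$ are defined in the same way after the reflection $s\mapsto L-s$.

The eigenvalues of $A_2$ have positive real part. So $\Lambda=A_2^{-1/2}$ is real and invertible, and its eigenvalues $\mu$ satisfy $|\arg\mu|<\pi/4$. The decaying solutions of $U=A_2U''$ are $e^{-\Lambda\xi}U(0)$. Hence $U_j$ exists and is unique and real. By induction, it is a finite sum of terms $\xi^le^{-\mu\xi}$ with computable algebraic vector coefficients. In particular, it decays exponentially in the sector $|\arg\xi|\le\pi/4$.

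\emph{Remainder.} All constants in this step are computable. For $|\arg k|\le\pi/4$, the recursions give $(k^2-\mc A)x_J-B=O(|k|^{1-J})$ uniformly on $[0,L]$, and $x_J$ satisfies the boundary conditions up to $O(|k|^{-J})$. Subtracting a cubic polynomial with coefficients $O(|k|^{-J})$ restores the boundary conditions and leaves a residual $O(|k|^{2-J})$. By Lemma~\ref{lem:freq} B), $\norm{x-x_J}=O(|k|^{-J})$. Rotating the path of integration shows that, up to an exponentially small error,
\begin{align*}
\int_0^LC(s)U_j(ks)\,ds=\sum_{l=0}^dk^{-l-1}C_l\int_0^\infty\xi^lU_j(\xi)\,d\xi.
\end{align*}
Using $x_{J+1}$, we obtain the required expansion with
\begin{align}\label{eq:gamma}
\gamma_j=\int_0^LCf_j\,ds+\sum_{l=0}^dC_l\int_0^\infty\xi^lU_{j-1-l}\,d\xi+\tilde\gamma_j,
\end{align}
where $\tilde\gamma_j$ is the corresponding sum for the layers $V_j$. These are computable real algebraic numbers.

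\emph{Growth.} Fix $J$ and let $\Theta=J^\theta$. The constants below do not depend on $J$ or on $j\le J$. Consider the complex discs
\begin{align*}
\mc D_j=\{s:|s|\le L+(2-j/J)J^{1-\theta}\}.
\end{align*}
Consecutive radii differ by $1/\Theta$, so each differentiation costs a factor $\Theta$ in Cauchy's estimate. On all these discs, $A_0,A_1,B$ are bounded by $KJ^{d(1-\theta)}=K\Theta$. Because $A_2$ is constant, it follows that
\begin{align*}
\sup_{\mc D_{j+2}}|f_{j+2}|\le K\Theta^2\sup_{\mc D_j}|f_j|.
\end{align*}
Thus $|f_j|+|f_{j-1}'|\le(K\Theta)^j$ on $[0,L]$.

Next, fix $\alpha_0>0$ smaller than the real part of every eigenvalue of $\Lambda$. Let $\alpha_j=\alpha_0(1-j/(2J))$ and
\begin{align*}
M_j=\sup_{\xi\ge0}e^{\alpha_j\xi}\big(|U_j(\xi)|+|U_j'(\xi)|\big).
\end{align*}
Equation \eqref{eq:layer} is solved by convolution with $\frac12\Lambda e^{-\Lambda|\xi|}$, plus a term $e^{-\Lambda\xi}v$ which fits the condition at $\xi=0$. So $M_j$ is at most $K$ times the sum of the boundary datum and the $e^{\alpha_j\xi}$-weighted supremum of the right-hand side. For $l\le d$ we have $l\le\theta(l+1)$, and therefore
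\begin{align*}
\xi^le^{-\alpha_0\xi/(2J)}\le KJ^l\le K\Theta^{l+1}.
\end{align*}
Consequently,
\begin{align*}
M_j\le K\sum_{l=1}^{d+2}\Theta^lM_{j-l}+(K\Theta)^j.
\end{align*}
By induction, $M_j\le(K\Theta)^j$ with a larger $K$, and the same bound holds for the $V_j$. Since $\alpha_j\ge\alpha_0/2$, formula \eqref{eq:gamma} gives $|\gamma_J|\le(KJ^\theta)^J$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{SP} S. Shivakumar and M. M. Peet, ``Computing input-output properties of coupled linear PDE systems,'' in \emph{Proc. American Control Conference}, 2019.
\bibitem{TP} A. Talitckii and M. M. Peet, ``Stable rational approximation of PDE transfer functions with $H_\infty$ error bounds,'' arXiv:2610.08497, 2026.
\bibitem{FO} E. Fridman and Y. Orlov, ``An LMI approach to $H_\infty$ boundary control of semilinear parabolic and hyperbolic systems,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{AVP} M. Ahmadi, G. Valmorbida, and A. Papachristodoulou, ``Dissipation inequalities for the analysis of a class of PDEs,'' \emph{Automatica}, vol. 66, 2016.
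\bibitem{Peet} M. M. Peet, ``A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs,'' \emph{Automatica}, vol. 125, 2021.
\bibitem{GPDE} S. Shivakumar, A. Das, S. Weiland, and M. M. Peet, ``Extension of the partial integral equation representation to GPDE input-output systems,'' \emph{IEEE Trans. Automatic Control}, vol. 70, 2025.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{Staffans} O. J. Staffans, ``Passive and conservative continuous-time impedance and scattering systems. Part I: Well-posed systems,'' \emph{Math. Control Signals Systems}, vol. 15, 2002.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol. 36, 2000.
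\bibitem{DL} J. Denef and L. Lipshitz, ``Power series solutions of algebraic differential equations,'' \emph{Math. Ann.}, vol. 267, 1984.
\bibitem{Rich} D. Richardson, ``Some undecidable problems involving elementary functions of a real variable,'' \emph{J. Symbolic Logic}, vol. 33, 1968.
\bibitem{Lacz} M. Laczkovich, ``The removal of $\pi$ from some undecidable problems involving elementary functions,'' \emph{Proc. Amer. Math. Soc.}, vol. 131, 2003.
\bibitem{Poonen} B. Poonen, ``Undecidable problems: a sampler,'' arXiv:1204.0299, 2012.
\bibitem{COW} V. Chonev, J. Ouaknine, and J. Worrell, ``On the Skolem problem for continuous linear dynamical systems,'' in \emph{Proc. ICALP}, 2016.
\bibitem{Olver} F. W. J. Olver, \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{Mat} Y. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{DS} S. Debus and R. Schabert, ``Hilbert's 17th problem for symmetric functions: undecidability and a counterexample,'' arXiv:2611.16690, 2026.
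\bibitem{Post} E. L. Post, ``Recursively enumerable sets of positive integers and their decision problems,'' \emph{Bull. Amer. Math. Soc.}, vol. 50, 1944.
\bibitem{JS} C. G. Jockusch and P. E. Schupp, ``Generic computability, Turing degrees, and asymptotic density,'' \emph{J. London Math. Soc.}, vol. 85, 2012.
\bibitem{Akh} N. I. Akhiezer, \emph{The Classical Moment Problem}. Oliver and Boyd, 1965.
\bibitem{BR} M. S. Baouendi and L. P. Rothschild, ``A local Hopf lemma and unique continuation for harmonic functions,'' \emph{Int. Math. Res. Notices}, no. 8, 1993.
\bibitem{VL} M. I. Vishik and L. A. Lyusternik, ``Regular degeneration and boundary layer for linear differential equations with small parameter,'' \emph{Uspekhi Mat. Nauk}, vol. 12, 1957.
\end{thebibliography}

\end{document}
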